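\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\gA}{\mathfrak{g}}
\newcommand{\nA}{\mathfrak{n}}
\newcommand{\gB}{\mathfrak{g}^H_{\mathrm{bias}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ad}{Ad}

\title{Short Proofs in Symmetric Variational Inference:\\ Invariance, Length, Tangency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider variational families obtained by moving a base distribution with a Lie group, when the base and the standardized target have a common symmetry group. \citet{berthet} proved that the gradient of the Kullback--Leibler (KL) divergence at the true parameter is fixed by the symmetries. They also located it in one summand of an orthogonal decomposition of the Lie algebra, and computed it by a Stein-type formula. We give simpler proofs of all three statements at full strength. The gradient constraint follows by comparing the loss along two curves. The decomposition follows from the uniqueness of the shortest vector in an affine subspace, without Haar averaging. The formula follows from the nonnegativity of the KL divergence, without Jacobians or integration by parts. This last argument also removes the boundary condition and the divergence condition from the original theorem.
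\end{abstract}

\section{Introduction}

Variational inference replaces a target distribution $p$ by the member $q$ of a tractable family for which $\KL(q\|p)$ is smallest. The family seldom contains $p$, so one wants to know which features of $p$ survive the approximation. \citet{margossian} showed that even and elliptical symmetry protect the mean and the correlation matrix, and asked whether other symmetries protect other statistics.

\citet{berthet} gave a first-order answer for families $q_g=g_\sharp q_0$ indexed by a Lie group $G$. Suppose that $p=(g^*)_\sharp\tilde p$, and that $q_0$ and $\tilde p$ are invariant under a compact group $H$ that normalizes $G$. Their main theorem states that the loss $\cL(g)=\KL(q_g\|p)$ satisfies
\[
\Ad_h\nabla_G\cL(g^*)=\nabla_G\cL(g^*)\qquad\text{for all }h\in H\,.
\]
Two companion results identify the directions in which this gradient can be nonzero and give its value there. We prove all three from scratch. The only properties of the KL divergence that we need are its invariance under diffeomorphisms and its nonnegativity.

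\textbf{Main contributions.} The statements are due to \citet{berthet}. We contribute the following proofs.
\begin{enumerate}[leftmargin=*]
\item \textbf{The gradient constraint from one scalar identity} (Theorem~\ref{thm:gradient}; their Theorem~6.2). We differentiate the loss along the gradient $v$ itself and along its conjugate. This gives $\langle v,\Ad_hv\rangle=\|v\|^2$, which forces $\Ad_hv=v$.

\item \textbf{The decomposition from a shortest vector} (Proposition~\ref{prop:decomposition}; their Proposition~6.3). One nearest-point argument replaces the averaging projection and the splitting of the Lie algebra into four pieces.

\item \textbf{Moment matching from tangency} (Theorem~\ref{thm:moment}; their Theorem~6.5). The loss lies above a simple expectation and touches it at $g^*$, so the two have the same derivative there. No boundary term arises.
\end{enumerate}
The original proof of the gradient constraint is already elementary, and ours starts from the same invariance of the KL divergence. The saving there lies in the Lie theory and linear algebra that follow. The other two proofs use different mechanisms from the originals. Table~\ref{tab:comparison} gives the comparison.

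\textbf{Organization.} Section~\ref{sec:related} reviews earlier proofs and credits the ideas we use. Sections~\ref{sec:problem} and~\ref{sec:lie} fix the setting and the notation. Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:discussion} discusses them. Appendix~\ref{app:dct} justifies one differentiation under an expectation.

\section{Related work}\label{sec:related}

\textbf{Symmetry in variational inference.} The closest work is \citet{berthet}, which contains the only proofs of these three statements that we know of. For location families with even symmetry, \citet{margossian} and \citet{rankin} obtain stationarity by differentiating under the integral and observing that the integrand is odd. \citet{marks} treat general symmetry groups, but study minimizers under a uniqueness assumption. \citet[Theorem~3.7]{dong} prove equivariance of the gradient for exponential families that are closed under a group action.

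\textbf{Invariant functions and fixed vectors.} Once the invariance of the loss is known, the gradient constraint is an instance of the fact behind the principle of symmetric criticality \citep{palais}: at a fixed point of an isometric action, an invariant function has an invariant gradient. We do not invoke this principle. We borrow two devices from proofs of the mean ergodic theorem. One is that an isometry $T$ with $\langle v,Tv\rangle=\|v\|^2$ fixes $v$ \citep{riesz}. The other is that the shortest vector of an invariant convex set is fixed \citep{alaoglu}. Each is proved where it is used.

\textbf{Derivatives of the KL divergence.} The derivative of the KL divergence along a flow underlies Stein variational gradient descent \citep{liuwang}. In the form used here, it is the path-derivative gradient of \citet{roeder}, who obtain it from the vanishing mean of the score. \citet{yiliu} extend that gradient to $f$-divergences. Our tangency argument is the classical proof of the envelope theorem at a point where the value function is differentiable \citep{milgrom}. Bounds whose gap is a KL divergence are also familiar from the EM algorithm \citep{neal}.

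\section{Problem description}\label{sec:problem}

Let $\cX$ be $\R^d$ or a Riemannian manifold. Distributions on $\cX$ have positive, locally Lipschitz densities, and $k_\sharp q$ denotes the law of $k\cdot Z$ when $Z\sim q$.

\subsection{Transport families with a shared symmetry}

\begin{definition}[Symmetric transport problem]\label{def:setting}
Let $G$ be a Lie group acting smoothly and effectively on $\cX$, and let $H$ be a compact group of isometries of $\cX$. We view both as groups of diffeomorphisms. Given a base $q_0$, a target $p$ and a parameter $g^*\in G$, put $\tilde p=(g^*)^{-1}_\sharp p$. We assume that
\[
h_\sharp q_0=q_0\,,\qquad h_\sharp\tilde p=\tilde p\,,\qquad hGh^{-1}=G\qquad\text{for all }h\in H\,.
\]
The loss is $\cL(g)=\KL(q_g\|p)$, where $q_g=g_\sharp q_0$.
\end{definition}

This is Definition~3.3 of \citet{berthet}, without the requirement that the stabilizer of $q_0$ in $G$ be exactly $G\cap H$.

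\paragraph{Guiding example.} In their covariance model, $G=\mathrm{GL}(d)$ and $H=\mathrm{O}(d)$ act on $\R^d$, the base is $\cN(0,I_d)$, and $\tilde p$ is spherically symmetric. We return to this model in Section~\ref{sec:main}.

\subsection{The standardized loss}

For any diffeomorphism $k$ of $\cX$, whether or not it belongs to $G$, let
\[
F(k)=\KL(k_\sharp q_0\|\tilde p)\in[0,\infty]\,.
\]
Pushing two distributions forward by one diffeomorphism $T$ composes their likelihood ratio with $T^{-1}$, and so preserves their KL divergence. Taking $T=g^*$ gives $F(g)=\cL(g^*g)$ for $g\in G$. Taking $T=h^{-1}$ gives
\begin{equation}\label{eq:invariance}
F(hkh')=\KL\big(k_\sharp h'_\sharp q_0\,\big\|\,h^{-1}_\sharp\tilde p\big)=F(k)\qquad\text{for all }h,h'\in H\,.
\end{equation}

\section{Differentiation on the transport group}\label{sec:lie}

We now define the objects that appear in the statements. Let $\gA=T_eG$, and let $\nA\subseteq\gA$ be the Lie algebra of $N=G\cap H$. For $h\in H$, let $\Ad_h$ be the differential at $e$ of $g\mapsto hgh^{-1}$.\footnote{These are well defined by the closed subgroup theorem, since $N$ is a closed subgroup of $G$ and the graph of $g\mapsto hgh^{-1}$ is a closed subgroup of $G\times G$.} As in the original statements, $\gA$ carries an inner product preserved by every $\Ad_h$. The \emph{fixed}, \emph{bias} and \emph{symmetry-breaking} subspaces are
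\[
\gA^H=\{u:\Ad_hu=u\ \ \forall h\in H\}\,,\qquad \gB=\gA^H\cap\nA^\perp\,,\qquad \gA^\perp=(\gA^H)^\perp\cap\nA^\perp\,.
\]

\citet[Definition~5.1]{berthet} define the gradient for smooth losses. We assume only that $\cL$ is finite near $g^*$ and differentiable at $g^*$.

\begin{definition}[Riemannian gradient]
The gradient $\nabla_G\cL(g^*)$ is the vector $v\in\gA$ such that
\begin{equation}\label{eq:gradient}
\frac{\mathrm{d}}{\mathrm{d}t}\Big|_{t=0}F(\gamma(t))=\langle v,\gamma'(0)\rangle
\end{equation}
for every smooth curve $\gamma$ in $G$ with $\gamma(0)=e$.
\end{definition}

\section{Main results: gradient constraint, decomposition, and moment matching}\label{sec:main}

Throughout this section we work in the setting of Definition~\ref{def:setting} and write $v=\nabla_G\cL(g^*)$.

\subsection{The gradient constraint}

The gradient points in the direction of steepest ascent. A symmetry sends it to an equally steep direction, and there is only one such direction.

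\begin{theorem}[Gradient constraint]\label{thm:gradient}
For every $h\in H$ we have $\Ad_hv=v$. That is, $\nabla_G\cL(g^*)\in\gA^H$.
\end{theorem}

\begin{proof}
Take a smooth curve $\gamma$ in $G$ through $e$ with velocity $v$. The curve $h\gamma h^{-1}$ has velocity $\Ad_hv$, and by~\eqref{eq:invariance} the function $F$ takes the same values along both curves. So~\eqref{eq:gradient} gives $\langle v,\Ad_hv\rangle=\|v\|^2$. Since $\|\Ad_hv\|=\|v\|$,
\[
\|\Ad_hv-v\|^2=2\|v\|^2-2\langle v,\Ad_hv\rangle=0\,.\qedhere
\]
\end{proof}

\subsection{Orthogonal decomposition of the Lie algebra}

Next we remove the directions in $\nA$, which do not move the base distribution.

\begin{proposition}[Decomposition and localization]\label{prop:decomposition}
There is an orthogonal direct sum decomposition
\[
\gA=\nA\oplus\gB\oplus\gA^\perp\,.
\]
Both $q_g$ and $\cL(g)$ are constant on $g^*N$, and $\nabla_G\cL(g^*)\in\gB$.
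\end{proposition}

\begin{proof}
Conjugation by $h\in H$ preserves $G$ and $H$, hence $N$, so $\Ad_h\nA\subseteq\nA$. Given $y\in\gA^H$, let $a$ be the unique shortest vector of $y+\nA$; it is orthogonal to $\nA$. The vector $\Ad_ha$ lies in $y+\nA$ and has the same length, so it equals $a$. Thus $a\in\gB$, which shows that
\[
\nA+\gA^H=\nA\oplus\gB\,.
\]
The orthogonal complement of the left side is $\gA^\perp$, and the decomposition follows.

For $n\in N\subseteq H$ we have $q_{g^*n}=q_{g^*}$. Hence $F$ is constant on $N$, and $v\perp\nA$ by~\eqref{eq:gradient}. With Theorem~\ref{thm:gradient}, this gives $v\in\gB$.
\end{proof}

\textbf{Remark (Meaning of the bias directions).} If $u\in\gB$, then $\exp(tu)$ and $h\exp(tu)h^{-1}$ are one-parameter subgroups with the same velocity. They coincide, so $q_{\exp(tu)}$ remains $H$-invariant. If moreover $u\neq0$ and the stabilizer of $q_0$ is exactly $N$, then $q_{\exp(tu)}$ is not constant in $t$, because $u\notin\nA$.

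\subsection{The moment-matching condition}

It remains to compute $v$. Write $q_0\propto e^{-\psi}$ and $\tilde p\propto e^{-\varphi}$, let $Z\sim q_0$, and put
\[
r=\log(q_0/\tilde p)=\varphi-\psi+\text{const}\,.
\]
For $u\in\gA$, let $g_t=\exp(tu)$, with velocity field $V_u(z)=\frac{\mathrm{d}}{\mathrm{d}t}\big|_{t=0}\,g_t\cdot z$. Our one regularity condition is that, for some $\epsilon>0$ and some $B\in L^1(q_0)$,
\begin{equation}\label{eq:domination}
\big|\langle\nabla r,V_u\rangle(g_t\cdot z)\big|\le B(z)\qquad\text{for almost all }(t,z)\in(-\epsilon,\epsilon)\times\cX\,.
\end{equation}

\begin{theorem}[Moment matching]\label{thm:moment}
For every $u\in\gA$ satisfying~\eqref{eq:domination},
\begin{equation}\label{eq:formula}
\langle\nabla_G\cL(g^*),u\rangle=\E\big[\langle\nabla\varphi(Z)-\nabla\psi(Z),V_u(Z)\rangle\big]\,.
\end{equation}
If~\eqref{eq:domination} holds on a basis of $\gB$, then $g^*$ is a critical point of $\cL$ if and only if the right side of~\eqref{eq:formula} vanishes on that basis.
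\end{theorem}

\begin{proof}
Let $m(t)=\E[r(g_t\cdot Z)]$. By dominated convergence (Appendix~\ref{app:dct}), $m$ is finite near $0$ and $m'(0)$ is the right side of~\eqref{eq:formula}. Integrating $\log(q_{g_t}/\tilde p)-r=\log(q_{g_t}/q_0)$ against $q_{g_t}$ gives
\[
F(g_t)-m(t)=\KL(q_{g_t}\|q_0)\ge0\,,
\]
with equality at $t=0$. The left side is differentiable at this minimum, so $\langle v,u\rangle=m'(0)$. The last claim follows because $v\in\gB$.
\end{proof}

\textbf{Remark (Recovering the original statement).} \citet{berthet} require
\[
\big(\|\nabla\psi\|+\|\nabla\varphi\|\big)\|V_u\|+|\operatorname{div}V_u|
\]
to be $q_0$-integrable locally uniformly in $t$. As in their Appendix~A, we take this to mean an integrable bound valid for all small $t$. It implies~\eqref{eq:domination} by the Cauchy--Schwarz inequality. It also makes the two terms of~\eqref{eq:formula} separately integrable, so the criterion takes their form
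\[
\E\big[\langle\nabla\psi(Z),V_u(Z)\rangle\big]=\E\big[\langle\nabla\varphi(Z),V_u(Z)\rangle\big]\,.
\]
We use neither the bound on $\operatorname{div}V_u$ nor their boundary condition $\int_{\partial B_R}q_0\|V_u\|\,\mathrm{d}S\to0$.

\paragraph{Guiding examples.}
\begin{itemize}[leftmargin=*]
\item[-] \textbf{Covariance.} Here $\nA$ consists of the skew-symmetric matrices and $\gA^H=\gB=\mathrm{span}(I_d)$. So $v=\lambda I_d$ for the Frobenius inner product. If $\tilde p=\cN(0,\sigma^2I_d)$ and $u=I_d$, then $m(t)=\frac d2(\sigma^{-2}-1)e^{2t}+\text{const}$. Therefore $\lambda=\sigma^{-2}-1$, as found by \citet{berthet}.

\item[-] \textbf{A model that violates the boundary condition.} Let $G=\mathrm{SO}(2)$ and $H=C_4$ act on $\R^2=\mathbb{C}$ by rotations $R_\theta$, and let $b(z)=\operatorname{Re}(z^4)/(1+|z|^4)$. Choose a smooth, positive, integrable radial function $\rho$ that equals $1$ on every circle of integer radius. Take $q_0\propto\rho e^{-b}$, $p=(R_\alpha)_\sharp q_0$ and $g^*=e$. Then $\cL(R_\theta)=\E[b(R_{\theta-\alpha}Z)-b(Z)]$ is smooth and $\langle\nabla r,V_u\rangle$ is bounded, so Theorem~\ref{thm:moment} applies. For $u\neq0$, however, the boundary integral grows like $R^2$ along the integers.
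\end{itemize}

\section{Discussion and future directions}\label{sec:discussion}

\paragraph{Comparison with the original proofs.} Table~\ref{tab:comparison} lists what each proof uses beyond the definitions and the invariance of the KL divergence.

\begin{table}[ht]
\centering
\caption{Ingredients of the two sets of proofs.}\label{tab:comparison}
{\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.6cm}|p{7cm}|p{4.6cm}}
\textbf{Result} & \textbf{\citet{berthet}} & \textbf{This paper}\\ \hline
Gradient constraint & Conjugation is a homomorphism into $\mathrm{Aut}(G)$; pushforward equivariance; exponential coordinates and naturality of $\exp$; the identity $\Ad_h^{\top}=\Ad_{h^{-1}}$ & Identity~\eqref{eq:invariance} along one curve; expansion of a square\\ \hline
Decomposition & Invariance of $\nA$; Haar averaging projection; splittings of $\nA$, $\gA^H$ and $(\gA^H)^\perp$ & Invariance of $\nA$; one shortest vector\\ \hline
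Moment matching & Dominated convergence; Jacobian change of variables; Jacobi's formula; divergence theorem with a boundary condition & Dominated convergence; $\KL\ge0$
\end{tabular}}
\end{table}

\paragraph{Other divergences.} \citet{berthet} observe that the gradient constraint holds for all $f$-divergences, and propose extending moment matching to them. The tangency argument does this directly. Let $f$ be convex and $C^2$ on $(0,\infty)$, let $D_f(q\|\tilde p)=\int f(q/\tilde p)\,\tilde p$, and put $r_f=f'(q_0/\tilde p)$. Assume that the corresponding loss is finite near $g^*$ and differentiable there, that $r_f\in L^1(q_0)$, and that $r_f$ satisfies~\eqref{eq:domination}. Since $f$ lies above its tangent lines,
\[
D_f(q_{g_t}\|\tilde p)\ge D_f(q_0\|\tilde p)+\E[r_f(g_t\cdot Z)]-\E[r_f(Z)]\,,
\]
with equality at $t=0$. The derivative of the loss along $u$ is therefore $\E[\langle\nabla r_f(Z),V_u(Z)\rangle]$, the path-derivative gradient of \citet{yiliu}. The proofs of Theorem~\ref{thm:gradient} and Proposition~\ref{prop:decomposition} are unchanged, so stationarity again needs to be tested only on $\gB$.

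\paragraph{Second-order questions.} All of these results are of first order, and they do not decide whether $g^*$ is a minimizer. The identity $F(g_t)=m(t)+\KL(q_{g_t}\|q_0)$ may help with that question, since its last term does not depend on the target.

\begin{thebibliography}{99}

\bibitem[Alaoglu and Birkhoff(1940)]{alaoglu}
L.~Alaoglu and G.~Birkhoff. General ergodic theorems. \emph{Annals of Mathematics}, 41:293--309, 1940.

\bibitem[Berthet et~al.(2026)]{berthet}
Q.~Berthet, P.~Bartlett, R.~Elie, and Y.-H.~Wu. Statistical geometry of group actions: Symmetry, transport, estimation. arXiv:2611.10111, 2026.

\bibitem[Dong et~al.(2026)]{dong}
M.~Dong, A.~Flinth, and J.~E.~Gerken. Equivariance and augmentation for Bayesian neural networks. arXiv:2606.26273, 2026.

\bibitem[Liu and Wang(2016)]{liuwang}
Q.~Liu and D.~Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. In \emph{Advances in Neural Information Processing Systems}, 2016.

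\bibitem[Margossian and Saul(2025)]{margossian}
C.~C.~Margossian and L.~K.~Saul. Variational inference in location-scale families: Exact recovery of the mean and correlation matrix. In \emph{International Conference on Artificial Intelligence and Statistics}, 2025.

\bibitem[Margossian et~al.(2025)]{rankin}
C.~C.~Margossian, I.~E.~Rankin, and L.~K.~Saul. Generalized guarantees for variational inference in the presence of even and elliptical symmetry. arXiv:2511.01064, 2025.

\bibitem[Marks et~al.(2026)]{marks}
D.~Marks, D.~Paccagnan, and M.~van~der~Wilk. Symmetry guarantees statistic recovery in variational inference. arXiv:2604.18310, 2026.

\bibitem[Milgrom and Segal(2002)]{milgrom}
P.~Milgrom and I.~Segal. Envelope theorems for arbitrary choice sets. \emph{Econometrica}, 70(2):583--601, 2002.

\bibitem[Neal and Hinton(1998)]{neal}
R.~M.~Neal and G.~E.~Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In \emph{Learning in Graphical Models}, pages 355--368. Kluwer, 1998.

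\bibitem[Palais(1979)]{palais}
R.~S.~Palais. The principle of symmetric criticality. \emph{Communications in Mathematical Physics}, 69:19--30, 1979.

\bibitem[Riesz and Sz.-Nagy(1955)]{riesz}
F.~Riesz and B.~Sz.-Nagy. \emph{Functional Analysis}. Ungar, 1955.

\bibitem[Roeder et~al.(2017)]{roeder}
G.~Roeder, Y.~Wu, and D.~Duvenaud. Sticking the landing: Simple, lower-variance gradient estimators for variational inference. In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem[Yi and Liu(2023)]{yiliu}
M.~Yi and S.~Liu. Bridging the gap between variational inference and Wasserstein gradient flows. arXiv:2310.20090, 2023.

\end{thebibliography}

\appendix

\section{Differentiation under the expectation in Theorem~\ref{thm:moment}}\label{app:dct}

The variable $r(Z)$ is integrable: its mean $F(e)$ is finite, and its negative part is at most $e^{-r(Z)}$, which has mean $1$.

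Since $r$ is locally Lipschitz, Rademacher's theorem shows that it is differentiable outside a null set $S$. Each $g_t^{-1}S$ is also null. By Fubini's theorem, almost every $z$ lies outside $S$ and satisfies both $g_t\cdot z\notin S$ and~\eqref{eq:domination} for almost every $t\in(-\epsilon,\epsilon)$. For such $z$, the locally Lipschitz function $t\mapsto r(g_t\cdot z)$ has derivative $\langle\nabla r,V_u\rangle(g_t\cdot z)$ at $t=0$ and at almost every other $t\in(-\epsilon,\epsilon)$. Hence
\[
|r(g_t\cdot z)-r(z)|\le|t|\,B(z)\qquad\text{for }|t|<\epsilon\,.
\]
So $m$ is finite on $(-\epsilon,\epsilon)$, and dominated convergence applied to the difference quotients gives $m'(0)=\E[\langle\nabla r(Z),V_u(Z)\rangle]$. Finally, $\nabla r=\nabla\varphi-\nabla\psi$ almost everywhere. \qed

\end{document}
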